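# Near-Optimal Advice Acquisition for Learning-to-Defer with Reference Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning-to-defer with advice, a policy selects an expert and one of $K$ paid information sources. We determine how many source acquisitions are needed to train such a policy. Fix the number of experts and any class of binary error patterns, and let $d\ge2$ be its VC dimension. Estimating the risks of $M$ policies to accuracy $\varepsilon$ takes
$$\widetilde\Theta\big((d/\varepsilon^2+R/\varepsilon)\log M\big)$$
acquisitions, where $R\le K$ is the number of sources needed to identify one pattern. The leading term is also necessary for selecting an $\varepsilon$-optimal policy. The upper bound uses *reference chains*, which convert any mistake bound for predicting the losses on a single record into an acquisition bound. The method handles bounded losses and remains valid under misspecification. When no pattern class is supplied, its leading term is governed by the entropy of the patterns. It also gives a regret bound for arbitrary record sequences. The number of sources must vary across records: designs that keep it fixed can lose a polynomial factor in $K$.

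## 1 Introduction

A routing system may have hundreds of ways to inform an expert, through different retrievers, tools, or feature groups. To learn which one to use, it must pay to try them on labeled records. Their outcomes on a record are often strongly related. An easy question is answered correctly with almost any source, while a question that depends on one document is answered only with the sources that find it. A few outcomes can therefore reveal much about the others.

Montreuil et al. (2026) formalized this decision as *learning-to-defer with advice*. They showed that conditioning on one freely observed reference outcome reduces estimation variance. They also compared, at equal budgets, acquiring every source on few records with acquiring few sources on many records. Their results leave open how small the budget can be. With one uniformly chosen source per record, all variance that the reference fails to explain is still multiplied by $K$.

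We show that the leading cost is set by the complexity of the *error patterns*, the vectors recording which expert–source pairs fail on a record. For a fixed number of experts and every pattern class, its VC dimension replaces $K$ in the leading term, up to logarithmic factors. The policy class is any finite set and need not contain a good policy. The patterns need not be sparse, and they may span the whole loss space.

The construction uses a sequence of references on each record. After each acquisition, an online predictor updates its guess of the remaining losses. Suppose the references and a target policy are drawn from the same distribution. The expected error on the target then equals the expected error on the next reference, so these errors sum to at most the predictor's mistake bound. We stop after a random number of references with a harmonic tail and correct for the stopping. The variance of the resulting unbiased estimate is proportional to exactly this sum.

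**Contributions.**
**(i)** We prove that full acquisition and one-source acquisition can both lose a factor $\widetilde\Omega(K)$, and that any fixed number of sources per record can lose $\widetilde\Omega(\sqrt K)$ (Theorem 1).
**(ii)** We convert any predictor with sequential loss $\kappa$ into a procedure that uses $\widetilde O((\kappa/\varepsilon^2+K/\varepsilon)\log M)$ acquisitions and $O(\varepsilon^{-2}\log M)$ records (Theorem 4).
**(iii)** For a fixed number of experts, we prove lower bounds that match up to logarithms for every binary pattern class of dimension at least two (Theorem 7).
**(iv)** We extend the method to online deferral with arbitrary record sequences (Theorem 8).

## 2 Related Work

Learning-to-defer routes inputs to experts (Madras et al., 2018; Mozannar and Sontag, 2020). DeSalvo et al. (2025) reduce its training cost by querying at most one expert per record. Their savings come from agreement among the surviving routers, and their bounds grow with the number of experts. Our savings come from dependence among the losses on a record.

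With one observed action per record, the problem is a contextual bandit, with general sample complexity $O(K\varepsilon^{-2}\log M)$ (Auer et al., 2002; Dudík et al., 2011). The closest result is that of Erez et al. (2026), who obtain the near-optimal rate $\widetilde O((s/\varepsilon^2+K/\varepsilon)\log M)$ for $s$-sparse rewards, following Erez et al. (2024). We obtain a rate of this form for every pattern class, with sparsity as one case. We allow several acquisitions on a record and charge for each. Theorem 1 shows that the extension is false in their one-observation model. Our division into a design phase and an estimation phase follows this line of work.

Seldin et al. (2014) obtain regret $O(\sqrt{(K/m)n\log K})$ over $n$ rounds with $m$ observations per round. Reference or additional observations can exploit a small loss range (Cesa-Bianchi and Shamir, 2018; Thune and Seldin, 2018) or correlations between arms (Saad et al., 2023). These analyses use differences between arms, whereas we allow any sequentially predictable dependence. In transfer learning, Yang et al. (2013) show that a distribution over a class of VC dimension $d$ is identifiable from $d$ labels per draw.

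Several of our tools are classical. The estimator is a randomized telescoping sum (McLeish, 2011; Rhee and Glynn, 2015), equivalently augmented inverse weighting for monotone missing data (Robins et al., 1994). The predictors come from Littlestone (1988), Vovk (1990), and Kivinen and Warmuth (1999). One lower bound adapts the hidden-coordinate problem of Shamir (2014), using the entropy argument of Impagliazzo et al. (2014). Our contribution is the reduction from acquisition to prediction within a record, and the characterization and separations that accompany it.

## 3 Preliminaries

**Deferral with advice.** A record $\omega=(X,Y,A^1,\ldots,A^K)$ has an unknown law $P$. It contains an input, a label, and $K$ advice variables. There are $J$ fixed experts. An action $i=(j,k)$ gives source $k\in\{0,\ldots,K\}$ to expert $j$, where $k=0$ means no advice. We index the $N=J(K+1)$ actions by $[N]$.

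The task loss $Z_i$ of action $i=(j,k)$ is a known function of $(X,Y,A^k)$, or of $(X,Y)$ when $k=0$. The action also has a known fee $f_i=\beta_j+\gamma_k$. We choose units so that $Z_i,f_i\in[0,1]$. A policy $\pi:\mathcal X\to[N]$ has risk
$$\mathcal E(\pi)=\mathbb E[Z_{\pi(X)}+f_{\pi(X)}].$$
Let $\Pi$ be a class of at most $M$ policies, with $M\ge2$.

**Training procedures.** A procedure takes a prescribed number of independent records and sees their inputs and labels. It may then acquire sources adaptively, on any records and in any order. An acquisition reveals one $A^k$ on one record, and hence $J$ losses. We write $Q$ for the number of acquisitions.

For $\varepsilon,\delta\in(0,1)$, an $(\varepsilon,\delta)$-*evaluator* returns estimates satisfying $\max_{\pi\in\Pi}|\widehat{\mathcal E}(\pi)-\mathcal E(\pi)|\le\varepsilon$ with probability at least $1-\delta$. An $(\varepsilon,\delta)$-*learner* returns $\widehat\pi\in\Pi$ satisfying $\mathcal E(\widehat\pi)\le\min_{\Pi}\mathcal E+\varepsilon$ with that probability. Minimizing an evaluator's estimates gives a $(2\varepsilon,\delta)$-learner. By Hoeffding's inequality, full acquisition gives an evaluator with $Q=O(K\varepsilon^{-2}\ln(M/\delta))$.

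Throughout, $c,C>0$ are universal constants.

## 4 The Acquisition Complexity of Advice

### 4.1 Error Patterns

The *pattern* $Z^+\in[0,1]^{JK}$ of a record lists the losses of its paid actions.

**Definition 1 (Pattern dimensions).** Let $\mathcal Z\subseteq\{0,1\}^{JK}$. Its VC dimension $d$ is the largest number of coordinates on which it realizes every binary vector. Its *identification cost* $R\le K$ is the least integer for which a randomized adaptive rule, reading the losses of at most $R$ sources, identifies each $z\in\mathcal Z$ with probability at least $2/3$.

For example, suppose action $i$ succeeds exactly when $\langle a_i,\xi\rangle\ge b_i$, where $a_i,b_i$ are fixed and $\xi\in\mathbb R^r$ is an unobserved property of the record. Then $d\le r$, however large $K$ is.

A learner or evaluator *for* $\mathcal Z$ must meet its guarantee under every law with $Z^+\in\mathcal Z$ almost surely. Its *cost* is the supremum of $\mathbb EQ$ over those laws.

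### 4.2 Limitations of Standard Acquisition Designs

Call a procedure *balanced* if, for some integer $m$ fixed before training, it acquires between $m$ and $2m$ sources on every record on which it acquires any. Both allocation rules in the budget experiments of Montreuil et al. (2026) are balanced.

**Theorem 1 (Cost of fixing the number of sources).** *Let $q\ge5$ be prime, $K=q^2$, $J=1$, and $\varepsilon\le1/K$. Let $\Pi$ consist of the $K$ constant paid policies. There are an expert and pattern classes $\mathcal Z_1,\mathcal Z_2$, each admitting an $(\varepsilon,1/10)$-learner of cost at most $C\varepsilon^{-2}\ln^3K$, with the following properties.*

*(a) An $(\varepsilon,1/10)$-learner for $\mathcal Z_1$ costs at least $cK/\varepsilon^2$ if it acquires at most one source per record. The same holds if it acquires either all sources or none on each record.*

*(b) Every balanced $(\varepsilon,1/10)$-learner for $\mathcal Z_2$ costs at least $c\sqrt K/\varepsilon^2$.*

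The proof is in Appendix C. It permits any estimator and any adaptive choice of sources, so a different surrogate loss cannot remove these gaps. An efficient design for $\mathcal Z_2$ must use few sources on most records and order $\sqrt K$ or more on some.

### 4.3 Reference Chains

#### 4.3.1 Predicting the losses on one record

**Definition 2 (Imputer and sequential loss).** An *imputer* receives $(X,Y)$, a sequence of actions $i_1,\ldots,i_t$, and the losses revealed by their sources. It returns $v_t\in[0,1]^N$. Its sequential loss is
$$\kappa(\omega)=\sup_{i_1,i_2,\ldots}\ \sum_{t\ge1}\big(Z_{i_t}-v_{t-1}(i_t)\big)^2,\qquad \kappa=\mathbb E\,\kappa(\omega).$$

We always set revealed coordinates to their true values, so $\kappa(\omega)\le K$. The initial prediction $v_0$ may use every no-advice loss. It therefore includes conditioning on a free reference expert.

**Proposition 2 (Standard imputers).** *Let $p(\cdot\mid x,y)$ be any working distribution on a finite set of patterns. Each bound below is achieved by some imputer.*

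*(a) For binary patterns, $\kappa(\omega)\le\log_2\big(1/p(Z^+\mid X,Y)\big)$.*

*(b) For bounded losses, $\kappa(\omega)\le\min_u\big\{\|Z^+-u\|_2^2+2\ln\big(1/p(u\mid X,Y)\big)\big\}$.*

The Sauer–Shelah lemma gives $|\mathcal Z|\le(JK+1)^d\le N^d$. With $p$ uniform on $\mathcal Z$, part (a) gives $\kappa\le d\log_2N$ when $Z^+\in\mathcal Z$. If the class is misspecified, part (b) gives
$$\kappa\le2d\ln N+\mathbb E\min_{u\in\mathcal Z}\|Z^+-u\|_2^2 .$$

#### 4.3.2 Estimating every loss from a random prefix

A *completion rule* recovers all losses on a record using at most $T\ge1$ acquisitions. Acquiring every source gives $T=K$, which is the default.

A *reference chain* is a list of policies $\mathbf c=(\pi_1,\ldots,\pi_{T-1})$. For $0\le t<T$, let $v_t$ be the imputation after the actions $\pi_1(X),\ldots,\pi_t(X)$, and set $v_T=Z$. The chain's accumulated error on a target policy is
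$$G(\mathbf c,\omega,\pi)=\sum_{t=0}^{T-1}\big(Z_{\pi(X)}-v_t(\pi(X))\big)^2\in[0,T].$$

**Definition 3 (Chain estimate).** Fix $b>0$ and put $w_t=1+t/b$. Independently draw $\tau\in\{0,\ldots,T\}$ with $\Pr(\tau\ge t)=1/w_t$. If $\tau<T$, acquire the sources of the first $\tau$ references. If $\tau=T$, run the completion rule. Return
$$\widehat Z=v_0+\sum_{t=1}^{\tau}w_t(v_t-v_{t-1}).\tag{1}$$

Write $\varphi(b)=b\,(1+\ln(1+T/b))$.

**Lemma 3 (Cost and variance of a chain).** *For every record and chain, the estimate (1) uses at most $\varphi(b)$ acquisitions in expectation. It satisfies $\|\widehat Z-Z\|_\infty\le2w_T$ and*
$$\mathbb E_\tau\widehat Z=Z,\qquad \mathbb E_\tau\big(\widehat Z_{\pi(X)}-Z_{\pi(X)}\big)^2=G(\mathbf c,\omega,\pi)/b.\tag{2}$$
*If $\pi_1,\ldots,\pi_{T-1},\pi$ are independent draws from any one distribution on $\Pi$, then for every fixed record,*
$$\mathbb E\,G(\mathbf c,\omega,\pi)\le\kappa(\omega).\tag{3}$$

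Taking $b$ of order $\kappa$ thus gives constant variance on average over the target policy, at a cost of $\kappa$ sources per record up to a logarithm.

#### 4.3.3 Choosing the references

Evaluation requires small variance for every policy. A pilot sample provides this by moving weight toward the policies whose losses are poorly imputed. The pilot also sets $b$.

**Algorithm 1 (Reference-chain evaluation).** Put $\ell=\ln(3M/\delta)$, $n_0=\lceil\ell/\varepsilon\rceil$, and $n=\lceil8\ell/\varepsilon^2\rceil$.

1. For $s=1,\ldots,n_0$, draw the entries of $\mathbf c_s$ independently from
$$\lambda_s(\pi)\propto\exp\Big(T^{-1}\sum_{r<s}G_r(\pi)\Big).$$
Complete a fresh record $\omega_s$ and set $G_s(\pi)=G(\mathbf c_s,\omega_s,\pi)$.
2. Set $b=\frac2{n_0}\big(\max_{\pi}\sum_sG_s(\pi)+T\ell\big)$.
3. On each of $n$ fresh records, choose one of the $n_0$ chains uniformly and compute (1).
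4. Let $\widehat{\mathcal E}(\pi)$ be the average of $\widehat Z_{\pi(X)}+f_{\pi(X)}$ over these $n$ records.

#### 4.3.4 Guarantees

**Theorem 4 (From sequential loss to acquisition cost).** *For every law and every imputer, Algorithm 1 is an $(\varepsilon,\delta)$-evaluator. It uses at most $11\ell/\varepsilon^2$ records, and*
$$\mathbb EQ\le\frac{40\,\ell}{\varepsilon^2}\,\varphi(\kappa+T\varepsilon)\le40\Big(\frac{\kappa}{\varepsilon^2}+\frac T\varepsilon\Big)\Big(1+\ln\Big(1+\frac1\varepsilon\Big)\Big)\ln\frac{3M}\delta.\tag{4}$$

The algorithm does not know $\kappa$. A poor imputer raises the cost but leaves the accuracy guarantee intact. The number of records has the same order as in the Hoeffding bound for full acquisition.

The imputer can itself be learned, so the leading term requires no prior knowledge of the patterns.

**Corollary 5 (Unknown patterns).** *For binary losses, there is a procedure that is an $(\varepsilon,\delta)$-evaluator under every law and has the following property. If $Z^+$ has entropy $H$ bits and takes $S$ values, then*
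$$\mathbb EQ\le C\Big(\frac{H+1}{\varepsilon^2}+\frac{JKS}{\varepsilon}\Big)\ln(2K)\ln\frac{3M}\delta .$$

In particular, $H\le d\log_2N$ if the patterns lie in an unknown class of dimension $d$.

Algorithm 1 keeps a weight for each policy. A greedy chain avoids this at the price of a larger pilot. A *cost-sensitive oracle* returns a policy in $\Pi$ of least total cost on a given list of inputs and real cost vectors.

**Proposition 6 (Training with a classification oracle).** *There is a $(2\varepsilon,\delta)$-learner that optimizes over $\Pi$ only through $T+1$ calls to a cost-sensitive oracle. Its expected number of acquisitions is at most the bound (4) plus $2T^2\ell/\varepsilon$.*

Appendix A proves the results of Subsection 4.3.

### 4.4 Optimality for Every Pattern Class

Let $Q_{\rm learn}(\mathcal Z,M,\varepsilon)$ be the infimal cost of an $(\varepsilon,1/10)$-learner for $\mathcal Z$, in the worst case over input spaces, experts, fees, and classes of at most $M$ policies. Define $Q_{\rm eval}$ in the same way for evaluators.

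**Theorem 7 (Acquisition complexity).** *Let $\mathcal Z\subseteq\{0,1\}^{JK}$ be any class with VC dimension $d\ge2$ and identification cost $R$. Let $M\ge N$, $\varepsilon\le1/80$, and $\Lambda=\ln(N\varepsilon^{-1}\ln M)$. Then*
$$c\Big(\frac d{J\varepsilon^2}+\frac R\varepsilon\Big)\frac{\ln M}{\ln N}\ \le\ Q_{\rm eval}(\mathcal Z,M,\varepsilon)\ \le\ C\Big(\frac d{\varepsilon^2}+\frac R\varepsilon\Big)\Lambda^2\ln M,\tag{5}$$
*and*
$$c\,\frac d{J\varepsilon^2}\,\frac{\ln M}{\ln N}\ \le\ Q_{\rm learn}(\mathcal Z,M,\varepsilon)\ \le\ Q_{\rm eval}(\mathcal Z,M,\varepsilon/2).\tag{6}$$

The proof is in Appendix B. For fixed $J$, the theorem determines the cost of evaluation up to logarithms. It also gives
$$Q_{\rm learn}=\widetilde\Theta(d\,\varepsilon^{-2}\log M)\qquad\text{whenever }\varepsilon\le d/R.$$
The factor $J$ arises because one acquisition reveals $J$ binary losses. If each expert–source evaluation is charged separately, the problem has one loss per source and this factor disappears.

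### 4.5 Learning from Arbitrary Record Sequences

Inequality (3) holds on each record, so the method does not need a sampling distribution. Fix any sequence $\omega_1,\ldots,\omega_n$. In round $s$, the learner selects a policy in $\Pi$ and incurs its loss and fee on $\omega_s$. It then sees the input and label, and obtains all further feedback through counted acquisitions. Regret is its total cost minus that of the best fixed policy.

**Theorem 8 (Online deferral with limited advice).** *Suppose $n^{-1}\sum_s\kappa(\omega_s)\le\bar\kappa$ for a known $\bar\kappa$. For every $b>0$, some learner uses at most $\varphi(b)$ expected acquisitions per round and has expected regret at most*
$$2\sqrt{(4+\bar\kappa/b)\,n\ln M}+2(1+T/b)\ln M.\tag{7}$$
*Conversely, for $\mathcal Z$ and $M$ as in Theorem 7, there are experts and a class of at most $M$ policies with the following property. Any learner using at most $mn$ expected acquisitions on all sequences with patterns in $\mathcal Z$ has, on one such sequence, expected regret at least*
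$$c\min\Big\{n,\sqrt{\frac{d\,n\ln M}{Jm\ln N}}\Big\}.$$

With an average budget of $m\le K$ sources per round and patterns in $\mathcal Z$, the bound (7) is
$$\widetilde O\Big(\sqrt{(1+d/m)\,n\log M}+(K/m)\log M\Big).$$
Thus $1+d/m$ replaces the factor $K/m$ in the usual limited-advice rate. The proof is in Appendix D.

## 5 Conclusion

For a fixed number of experts, the leading cost of acquiring advice during training is determined by the VC dimension of the error patterns. Reference chains attain this cost up to logarithms by varying the number of sources across records. Designs that fix this number can be polynomially worse.

The bounds leave logarithmic gaps, a factor $J$ when an acquisition serves many experts, and the exact lower-order term for policy selection. The oracle implementation has a $T^2/\varepsilon$ term in place of $T/\varepsilon$. All acquisitions are counted equally, and we have not evaluated the method experimentally.

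# Appendix

Appendix A analyzes reference chains. Appendix B proves the characterization, Appendix C treats fixed designs, and Appendix D covers online deferral.

## A Reference Chains

### A.1 Proof of Proposition 2

No-advice actions and repeated actions incur zero loss, so consider the distinct paid actions in the sequence. Replacing a prediction by an already revealed loss can only improve the bounds.

**Binary patterns.** Keep the patterns that agree with the losses of the preceding actions, and predict by their $p$-weighted majority. Each mistake removes at least half of the remaining mass. The mass of $Z^+$ is never removed. This proves (a).

**Bounded losses.** Give pattern $u$ the weight $p(u\mid X,Y)\exp(-\frac12\sum_i(Z_i-u_i)^2)$, where the sum runs over the preceding distinct paid actions. Predict the weighted mean.

For $z\in[0,1]$, the map $v\mapsto e^{-(z-v)^2/2}$ is concave on $[0,1]$. By Jensen's inequality, a step with squared error $e$ multiplies the total weight by at most $\exp(-e/2)$. The total weight starts at one and is always at least $p(u\mid X,Y)\exp(-\frac12\|Z^+-u\|_2^2)$. Taking logarithms proves (b). ∎

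### A.2 Proof of Lemma 3

**Acquisitions.** Their expected number is at most
$$\sum_{t=1}^{T-1}\frac b{b+t}+\frac{Tb}{b+T}\le b\ln(1+T/b)+b.$$

**Mean, variance, and range.** Put $U_t=w_t\mathbf 1\{\tau\ge t\}$. Since $\Pr(\tau\ge t\mid\tau\ge t-1)=w_{t-1}/w_t$, this is a martingale with $U_0=1$ and $\mathbb EU_t^2=w_t$. Its increments have mean zero, are orthogonal, and have second moment $w_t-w_{t-1}=1/b$. Summation by parts and $v_T=Z$ give
$$\widehat Z-Z=\sum_{t=1}^T(U_t-U_{t-1})(Z-v_{t-1}).$$
This proves (2). The path of $U$ increases to at most $w_T$ and drops to zero at most once. Its total variation is therefore at most $2w_T$, which gives the range bound.

**Exchanging the target with the next reference.** Draw one more independent policy $\pi_T$ from the same distribution. For a fixed record, $v_t$ depends only on $\pi_1,\ldots,\pi_t$. In the term of $G$ with index $t$, we may therefore replace $\pi$ by $\pi_{t+1}$ without changing its expectation. Hence
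$$\mathbb EG=\mathbb E\sum_{t=0}^{T-1}\big(Z_{\pi_{t+1}(X)}-v_t(\pi_{t+1}(X))\big)^2\le\kappa(\omega).\qquad∎$$

### A.3 Proof of Theorem 4

We use the following inequality. If $V_1,\ldots,V_{n_0}\in[0,1]$ are adapted, with conditional means $\overline V_s$ given the past, then for $u>0$,
$$\Pr\Big(\sum_s\overline V_s>2\sum_sV_s+2u\Big)\le e^{-u}.\tag{8}$$
Indeed, $e^{-v}\le1-v/2$ on $[0,1]$, so $\exp(\sum_s(\overline V_s/2-V_s))$ has expectation at most one. Markov's inequality gives (8).

Since $\ell\ge1$, we have $n_0\le2\ell/\varepsilon$ and $n\le9\ell/\varepsilon^2$. This proves the record bound.

**Bounding the selected value of $b$.** For $v\in[0,1]$, we have $e^v\le1+2v$. Pilot round $s$ therefore increases $\ln\sum_\pi\exp(T^{-1}\sum_rG_r(\pi))$ by at most $2\langle\lambda_s,G_s\rangle/T$. Thus
$$\max_\pi\sum_sG_s(\pi)\le T\ln M+2\sum_s\langle\lambda_s,G_s\rangle.$$
Conditional on the earlier rounds, $\mathbf c_s$ and $\omega_s$ are independent. Inequality (3) gives $\mathbb E\langle\lambda_s,G_s\rangle\le\kappa$. Consequently,
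$$b\ge\frac{2T\ell}{n_0}\ge T\varepsilon,\qquad \mathbb Eb\le4\kappa+\frac{4T\ell}{n_0}\le4(\kappa+T\varepsilon).\tag{9}$$

**Controlling the variance of every policy.** Let $\overline G_s(\pi)=\int G(\mathbf c_s,\omega,\pi)\,dP(\omega)$. This is the mean of $G_s(\pi)$ given $\mathbf c_s$ and the earlier rounds. Apply (8) to $G_s(\pi)/T$ with $u=\ell$, and take a union bound over $\Pi$. With probability at least $1-\delta/3$,
$$\frac1{n_0}\sum_s\overline G_s(\pi)\le b\qquad\text{for all }\pi\in\Pi.\tag{10}$$

**Estimating the risks.** Condition on a pilot satisfying (10). For each $\pi$, the $n$ variables $\widehat Z_{\pi(X)}+f_{\pi(X)}$ are independent and have mean $\mathcal E(\pi)$. The true cost lies in $[0,2]$ and has variance at most one. By (2) and (10), chain estimation adds variance at most one.

By (9), each variable differs from its mean by at most $2+2w_T\le4+2/\varepsilon\le6/\varepsilon$. Bernstein's inequality gives
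$$\Pr\big(|\widehat{\mathcal E}(\pi)-\mathcal E(\pi)|>\varepsilon\big)\le2\exp\Big(-\frac{n\varepsilon^2}{2\cdot2+\frac23\cdot6}\Big)\le2e^{-\ell}.$$
After a union bound, the total failure probability is at most $\delta$.

**Counting acquisitions.** The function $\varphi$ is increasing and concave, with $\varphi(b)\ge b$ and $\varphi(4b)\le4\varphi(b)$. Lemma 3, Jensen's inequality, and (9) give
$$\mathbb EQ\le Tn_0+n\,\mathbb E\varphi(b)\le\frac{2\ell}{\varepsilon^2}\,T\varepsilon+\frac{36\,\ell}{\varepsilon^2}\,\varphi(\kappa+T\varepsilon).$$
This implies the first inequality in (4). The second uses $T/(\kappa+T\varepsilon)\le1/\varepsilon$. ∎

### A.4 Proof of Corollary 5

Acquire all sources on $n_1=\lceil1/\varepsilon\rceil$ additional records. Let $p$ be the equal mixture of their empirical pattern distribution and the uniform distribution on $\{0,1\}^{JK}$. Run Algorithm 1 with $T=K$ and the imputer of Proposition 2(a).

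Suppose pattern $z$ has probability $P_z>0$ and appears $B_z$ times. If $B_z\ge1$, then $1/p(z)\le2n_1/B_z\le4(n_1+1)/(B_z+1)$. If $B_z=0$, then $1/p(z)=2^{JK+1}$. In both cases,
$$\log_2\frac1{p(z)}\le2+\log_2\frac{n_1+1}{B_z+1}+JK\,\mathbf 1\{B_z=0\}.$$
The binomial count satisfies $\mathbb E[(n_1+1)/(B_z+1)]\le1/P_z$, and $P_z(1-P_z)^{n_1}\le1/n_1$. Apply Jensen's inequality and average over $z$. The expectation of $\kappa$ over the additional records is then at most $H+2+JKS\varepsilon$.

By (4) and the concavity of $\varphi$,
$$\mathbb EQ\le Kn_1+\frac{40\,\ell}{\varepsilon^2}\,\varphi(H+2+JKS\varepsilon+K\varepsilon).$$
Finally, $\varphi(b)\le b(1+\ln(1+K))$ for $b\ge1$. ∎

### A.5 Proof of Proposition 6

Complete $n_0=\lceil T\ell/\varepsilon\rceil$ pilot records. For $t=0,\ldots,T-1$, choose $\pi_{t+1}$ to maximize the pilot average of $(Z_{\pi(X)}-v_t(\pi(X)))^2$. Each choice takes one oracle call. Let $\widehat\kappa$ be the sum of the $T$ maxima, and set $\mathbf c=(\pi_1,\ldots,\pi_{T-1})$.

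By Definition 2, $\widehat\kappa$ is at most the pilot average of $\kappa(\omega)$, so $\mathbb E\widehat\kappa\le\kappa$. By the greedy choice, the pilot average of $G(\mathbf c,\omega,\pi)$ is at most $\widehat\kappa$ for every $\pi$.

There are at most $M^T$ pairs of a chain and a target. Apply (8) to each pair with $u=T\ell$. Except with probability $M^Te^{-T\ell}\le\delta/3$,
$$\max_\pi\int G(\mathbf c,\omega,\pi)\,dP(\omega)\le2\widehat\kappa+2T\varepsilon=:b.$$
This value satisfies $b\ge T\varepsilon$ and $\mathbb Eb\le2(\kappa+T\varepsilon)$. The last two steps of Appendix A.3 now apply with the single chain $\mathbf c$. The pilot costs at most $2T^2\ell/\varepsilon$, and one further oracle call minimizes $\widehat{\mathcal E}$. ∎

## B Optimality for Every Pattern Class

All our lower bounds use the same experts. Take $Y=0$, zero fees, $0$–$1$ loss, and $A^k\in\{0,1\}^J$. Expert $j$ predicts $A^k_j$ with source $k$, and predicts $1$ without advice. Any binary pattern can be realized this way, and an acquisition reveals exactly its $J$ losses. We may assume that no acquisition is repeated.

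### B.1 Information in an adaptive transcript

A *transcript* consists of the procedure's random seed and everything it observes. Let $F_s$ be the set of possible records that agree with all final observations of record $s$.

Fix the seed and all other records. The acquisitions on record $s$ then follow a deterministic decision tree that first reads $(X,Y)$, and $F_s$ is its leaf. This remains true when the procedure revisits records. The tree is independent of record $s$.

**Lemma B.1 (Information needed for identification).** *Let $P_0$ be a law on a finite set of records. For $i\in[D]$, with $D\ge2$, let $P_i=(1+\theta_i)P_0$, where $\theta_i\ge-1/2$ and $\mathbb E_0\theta_i=0$. Write $\theta_i(F)$ for the $P_0$-average of $\theta_i$ on a set $F$. If disjoint transcript events satisfy $D^{-1}\sum_i\Pr_i(E_i)\ge3/4$, then*
$$\frac1D\sum_{i=1}^D\sum_s\mathbb E_0\big[\theta_i(F_s)^2\big]\ge\frac18.$$

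*Proof.* Given the seed, the samples producing a transcript form the product set $\prod_sF_s$. The likelihood ratio of that transcript under $P_i$ and $P_0$ is therefore $\prod_s(1+\theta_i(F_s))$.

The leaves of each tree partition the record space, so $\mathbb E_0\theta_i(F_s)=0$. Since $-\ln(1+u)\le-u+u^2$ for $u\ge-1/2$, the transcript laws satisfy
$$\mathrm{KL}(\Pr\nolimits_0\Vert\Pr\nolimits_i)\le\sum_s\mathbb E_0[\theta_i(F_s)^2].$$
Disjointness gives $D^{-1}\sum_i\Pr_0(E_i)\le1/2$. The average total variation distance is thus at least $1/4$. By Pinsker's and Jensen's inequalities, the average divergence is at least $1/8$. ∎

### B.2 Proof of Theorem 7

Put $a=\lfloor\ln M/\ln N\rfloor$, so that $N^a\le M$ and $a\ge\ln M/(2\ln N)$.

**The upper bounds.** Use the imputer with $\kappa\le d\log_2N$, and run Algorithm 1 with $\delta=1/20$. For completion, repeat the identification rule $u=\lceil18\ln(20K(n_0+n))\rceil$ times and take the most frequent answer. This uses at most $T=uR=O(R\Lambda)$ acquisitions. By Hoeffding's inequality, it fails with probability at most $e^{-u/18}$.

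Couple the run with one in which every completion returns the true losses. The runs differ with probability at most $1/(20K)$. The total failure probability is therefore at most $1/10$. No run uses more than $K(n_0+n)$ acquisitions, so the expected cost exceeds (4) by at most $n_0+n$. This proves the upper bound in (5). Minimizing the estimated risks proves the upper bound in (6).

**A hard family for learning.** We prove the lower bound in (6) for all $\varepsilon\le1/40$. Label a shattered set of actions by $[d]$. For each $\sigma\in\{-1,1\}^d$, fix $z(\sigma)\in\mathcal Z$ with $z_i(\sigma)=(1-\sigma_i)/2$ for $i\in[d]$. Let $X$ be uniform on $[a]$, and let $\Pi$ contain all maps $[a]\to[d]$.

Set $\alpha=20\varepsilon\le1/2$. For $h\in\{0,\ldots,d\}^a$, define $P^h$ as follows. Given $X=g$, draw $\sigma$ with probability $2^{-d}(1+\alpha\sigma_{h_g})$, where $\sigma_0=0$, and set $Z^+=z(\sigma)$. When $h\in[d]^a$, a policy has excess risk
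$$\frac\alpha{2a}\,\big|\{g:\pi(g)\ne h_g\}\big|.$$
An $\varepsilon$-optimal policy therefore agrees with $h$ on at least nine tenths of the inputs.

Consider a learner of cost $\bar Q$. Let $Q_g$ count its acquisitions on records with input $g$, and put $B=20\bar Q/a$. For independent uniform $h\in[d]^a$ and $g\in[a]$, Markov's inequality gives
$$\Pr\big(\widehat\pi(g)=h_g,\ Q_g\le B\big)\ge0.81-0.05>3/4.$$
Fix $g$ and the other coordinates of $h$ so that this still holds on average over $h_g$. Let $P_i$ be the law with $h_g=i$, including $i=0$. Stop the learner before any acquisition that would make $Q_g>B$. Lemma B.1 applies to the stopped procedure, with $\theta_i=\alpha\sigma_i\mathbf 1\{X=g\}$ and with $E_i$ the event that it finishes and returns $\widehat\pi(g)=i$.

**Bounding the information in each acquisition.** Under $P_0$ and given $X=g$, the vector $\sigma$ is uniform. For any nonempty $F\subseteq\{-1,1\}^d$, subadditivity of entropy and Pinsker's inequality give
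$$\ln\frac1{\Pr(F)}=d\ln2-\mathrm{Ent}(\sigma\mid F)\ge\sum_i\big(\ln2-\mathrm{Ent}(\sigma_i\mid F)\big)\ge\frac12\sum_i\mathbb E[\sigma_i\mid F]^2,$$
where entropy is measured in nats.

When $F$ is the random leaf of a tree, the expectation of the left side is the entropy of that leaf. Each acquisition has at most $2^J$ outcomes. By the chain rule, the leaf entropy is at most $J\ln2$ times the expected depth. This includes acquisitions outside the shattered set.

Summing over records with input $g$ and using Lemma B.1,
$$\frac18\le\frac{2\ln2\cdot\alpha^2J}{d}\,\mathbb E_0Q_g\le\frac{2\alpha^2JB}d.$$
Hence $\bar Q\ge ad/(320J\alpha^2)$, which proves (6). Since $Q_{\rm eval}(\mathcal Z,M,\varepsilon)\ge Q_{\rm learn}(\mathcal Z,M,2\varepsilon)$, it also gives the first term of the lower bound in (5).

**Recovering sums of patterns from an evaluator.** Put $L=\lfloor1/(40\varepsilon)\rfloor$. Let $X=(g,l)$ be uniform on $[a]\times[L]$, and let $Z^+=z_{g,l}$ for a fixed array of patterns in $\mathcal Z$. Take all $N^a$ policies that depend only on $g$. Extend each pattern by its no-advice losses, and write $S_g=\sum_lz_{g,l}\in\mathbb Z^N$. Then
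$$\mathcal E(\pi)=\frac1{aL}\sum_gS_g(\pi(g)).$$

Given an evaluator's output, choose an array whose risks are all within $\varepsilon$ of the estimates, or any array if none exists. Call its sums $\widehat S_g$. When the evaluator succeeds,
$$\Big|\sum_g(S_g-\widehat S_g)(\pi(g))\Big|\le2\varepsilon aL\qquad\text{for every }\pi.$$
Each difference vector is zero on the no-advice actions. Choosing first its largest coordinate in every group, and then its smallest, gives
$$\sum_g\|S_g-\widehat S_g\|_\infty\le4\varepsilon aL\le a/10.$$
The vectors have integer entries, so at least nine tenths of the sums are recovered exactly.

**Reducing identification to evaluation.** Let the evaluator have cost $\bar Q$, and let $\mu$ be any distribution on $\mathcal Z$. To identify an unknown $z\sim\mu$, place it at a uniform position $(g,l)$ and fill the other positions with independent draws from $\mu$. Simulate the evaluator, reading $z$ only for acquisitions on input $(g,l)$. Return $\widehat S_g-\sum_{l'\ne l}z_{g,l'}$.

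The position is independent of the resulting array and of the simulation. The answer is therefore correct with probability at least $0.81$, and the expected number of reads is at most $\bar Q/(aL)$. Stopping before the number of reads exceeds $10\bar Q/(aL)$ leaves success probability at least $0.71$.

This holds for every $\mu$. By the minimax theorem for finite games, one randomized rule with the same read limit identifies every $z\in\mathcal Z$ with probability at least $0.71$. Thus $\bar Q\ge aLR/10\ge caR/\varepsilon$. Averaging the two lower bounds proves (5). ∎

## C Limitations of Standard Acquisition Designs

We prove Theorem 1 using the expert of Appendix B and a single input. An action *succeeds* when its loss is zero. Put $\alpha=4\varepsilon<1/2$.

**The two classes and their upper bounds.** Let $\mathcal Z_1$ contain the patterns within Hamming distance one of a constant vector. Proposition 2(b), with equal weights on the two constant vectors, gives $\kappa\le1+2\ln2$.

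For $\mathcal Z_2$, index the paid actions by $(\xi,\xi')\in\mathbb F_q^2$, and call the actions with a given $\xi$ a *column*. Put $r=1+\lceil\log_3q\rceil$, so that $2\le r\le q$. Each polynomial $g$ of degree less than $r$ defines a pattern in which $(\xi,\xi')$ succeeds exactly when $g(\xi)=\xi'$.

Predict failure unless the observations force success. Each mistake reveals the value of $g$ in a new column, and $r$ values determine $g$. Hence $\kappa\le r$. For both classes, Theorem 4 at accuracy $\varepsilon/2$, together with $K\varepsilon\le1$, gives cost at most $C\varepsilon^{-2}\ln^3K$.

**Every learner must use many records.** Each class contains two patterns $z^1,z^2$ with nonempty disjoint success sets. In $\mathcal Z_1$, take two patterns with one success each. In $\mathcal Z_2$, take two constant polynomials.

Let $P_0$ be uniform on this pair, and let $P_i$ give $z^i$ probability $(1+\alpha)/2$. Under $P_i$, an $\varepsilon$-optimal action must succeed in $z^i$. In Lemma B.1, a record with no acquisition contributes zero, and any other record contributes at most $\alpha^2$. Thus
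$$\mathbb E_0[\text{number of records with an acquisition}]\ge\frac1{8\alpha^2}.\tag{11}$$
This proves the claim for full acquisition in (a).

**One source per record.** For $i\in[K]$, put mass $1/2$ on the all-zero pattern, $(1-\alpha)/2$ on the all-one pattern, and $\alpha/2$ on the pattern in which only $i$ succeeds. These patterns lie in $\mathcal Z_1$. Action $i$ has risk $1/2-2\varepsilon$, and all other paid actions have risk $1/2$. As the null law, take the uniform law on the two constant patterns.

With at most one source per record, the transcript law depends only on the coordinate marginals. We may therefore compute it under the uniform law $P_0$ on $\{0,1\}^K$ and the laws $P_i=(1+\alpha(1-2Z_i))P_0$, which have the same marginals. Each acquisition then contributes exactly $\alpha^2$ to $\sum_i\theta_i(F_s)^2$. Lemma B.1 gives $\mathbb E_0Q\ge K/(8\alpha^2)$, completing (a).

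**At most $q/4$ sources per record.** Let $P_0$ be the law of a uniform polynomial of degree less than $r$. Put $S_i=1-Z_i$ and $\theta_i=\alpha(qS_i-1)\ge-1/2$. Then
$$P_i=(1-\alpha)P_0+\alpha P_0(\,\cdot\mid S_i=1).$$
Under $P_i$, action $i$ succeeds with probability $\alpha+(1-\alpha)/q$. Every other action succeeds with probability at most $1/q$, because distinct columns are pairwise independent under $P_0$. Only $i$ is $\varepsilon$-optimal.

Write $W(F)=\sum_i(P_0(S_i=1\mid F)-1/q)^2$. Since $K=q^2$, Lemma B.1 gives
$$\alpha^2\sum_s\mathbb E_0W(F_s)\ge1/8.\tag{12}$$
We claim that any tree of depth at most $q/4$ and expected depth $\bar t$ satisfies
$$\mathbb E_0W(F)\le4\bar t/q.\tag{13}$$

Consider a node reached after $t$ acquisitions and $j<r$ successes. Let $U$ be the affine space of polynomials through those successes. Under the uniform law on $U$, the value in each remaining column is uniform. Each observed failure excludes at most a fraction $1/q$ of $U$. The node therefore retains a fraction $1-\zeta$ of $U$, where $\zeta\le t/q\le1/4$. This has two consequences.

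First, the next acquisition succeeds with probability at most $4/(3q)$.

Second, the conditional law at the node has $\chi^2$-divergence $\zeta/(1-\zeta)\le4t/(3q)$ from the uniform law on $U$. By data processing, each column without an observed success contributes at most $4t/(3q^2)$ to $W$.

Any column contributes at most one to $W$. Hence, at every leaf with $t$ acquisitions and $j$ successes,
$$W(F)\le\min\{j,r\}+\frac{4t}{3q}+q\,\mathbf 1\{j\ge r\}.$$
The first consequence gives $\Pr(j\ge1)\le\mathbb E\min\{j,r\}\le4\bar t/(3q)$. After any of the first $r-1$ successes, another occurs with probability at most $(q/4)\cdot4/(3q)=1/3$. Thus
$$\Pr(j\ge r)\le3^{1-r}\cdot\frac{4\bar t}{3q}\le\frac{4\bar t}{3q^2}.$$
Adding the three terms proves (13). Combining (12) and (13) gives $\mathbb E_0Q\ge q/(32\alpha^2)$.

**Balanced designs.** If $2m\le q/4$, the last bound applies. Otherwise $m>q/8$, and (11) gives cost at least $q/(64\alpha^2)$. Since $q=\sqrt K$, this proves (b). ∎

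## D Learning from Arbitrary Record Sequences

We prove the two parts of Theorem 8.

**The upper bound.** In round $s$, draw the executed policy and the entries of a chain independently from
$$\lambda_s(\pi)\propto\exp\Big(-\eta\sum_{r<s}\widehat c_r(\pi)\Big).$$
Compute (1) on $\omega_s$, and set $\widehat c_s(\pi)=\widehat Z_{\pi(x_s)}+f_{\pi(x_s)}$. By Lemma 3, the round uses at most $\varphi(b)$ expected acquisitions. Conditional on the past, $\widehat c_s$ is unbiased, is at least $-2w_T$, and satisfies
$$\mathbb E\langle\lambda_s,\widehat c_s^{\,2}\rangle\le4+\kappa(\omega_s)/b.$$

Suppose $\eta\le1/(2w_T)$. Since $e^{-u}\le1-u+u^2$ for $u\ge-1$, round $s$ changes the logarithm of the total weight by at most $-\eta\langle\lambda_s,\widehat c_s\rangle+\eta^2\langle\lambda_s,\widehat c_s^{\,2}\rangle$. Summing and comparing with the weight of any fixed $\pi$ gives
$$\sum_s\langle\lambda_s,\widehat c_s\rangle-\sum_s\widehat c_s(\pi)\le\frac{\ln M}\eta+\eta\sum_s\langle\lambda_s,\widehat c_s^{\,2}\rangle.$$
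The expected regret is therefore at most $\eta^{-1}\ln M+\eta n(4+\bar\kappa/b)$. The choice
$$\eta=\min\Big\{\sqrt{\frac{\ln M}{n(4+\bar\kappa/b)}},\ \frac1{2w_T}\Big\}$$
proves (7).

**The lower bound.** Use the experts and policy class from the learning lower bound in Appendix B.2, which do not depend on $\varepsilon$. Suppose a learner has expected regret at most $\rho>0$ on every sequence with patterns in $\mathcal Z$. Run it on $n$ independent records, and return the policy selected in a uniformly random round.

That policy has nonnegative excess risk with expectation at most $\rho/n$. By Markov's inequality, this is an $(\varepsilon,1/10)$-learner with $\varepsilon=10\rho/n$ and cost at most $mn$. Either $\varepsilon>1/40$, so that $\rho>n/400$, or Appendix B.2 gives
$$mn\ge c\,\frac{d\,n^2\ln M}{J\rho^2\ln N}.$$
Rearranging proves the claim. ∎
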